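# On Silent Solutions of the FitzHugh–Nagumo Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FitzHugh–Nagumo system is considered on the whole line, and it is asked whether a disturbance can remain for ever in one half of the fibre. For the linear model, with leakage $k$ and recovery parameters $b,\beta$, bounded solutions of this kind exist if and only if $\beta\ge k+2\sqrt b$. They can be built from damped travelling waves. For a bounded variable leakage $k(x)$, the existence of square integrable ones is governed by a Szegő condition, which is necessary and sufficient apart from an end-point case. For cubic kinetics with $\beta<k+2\sqrt b$, the voltage on any open space-time set determines the solution among bounded solutions that return to rest in a cone $|x|\le ct$, provided $c$ exceeds an explicit speed.

Keywords: *Parabolic systems. Unique continuation. Laplace transforms. Szegő condition.*

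## 1. Introduction

The voltage $u$ and the recovery variable $v$ of a nerve fibre are commonly described by the system [1], [2]

$$u_t=\varepsilon u_{xx}-v+f(u),\qquad v_t=bu-\beta v. \tag{1.1}$$

Here $\varepsilon,b,\beta$ are positive. The usual kinetics are the cubic and McKean's piecewise linear function [3],

$$f(u)=u(a-u)(u-1),\qquad f(u)=\eta(u-a)-u, \tag{1.2}$$

where $0<a<1$ and $\eta$ is the unit step.

De Angelis and Renno [4] solved the linear initial value problem on the line by means of kernels which they liken to the heat kernel. They also exhibited a band of damped travelling waves. Now, a bounded solution of the heat equation cannot vanish on an open set unless it vanishes identically. Does (1.1) share this property? The answer turns out to depend on that band. When the whole band is available, its waves can be superposed into a disturbance that never enters half of the fibre.

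The lines $x=\text{const}$ are characteristic for (1.1). For constant coefficients and unrestricted growth, solutions supported in a characteristic half-space are classical [5, Theorem 8.6.7], as is the link between such supports and holomorphic roots of the symbol [6]. The issue here is whether they can be bounded or square integrable.

In control theory the difficulty is avoided by observation regions that sweep a bounded domain [7], [8]. In [9], unique continuation is applied to a parabolic equation with memory, obtained by eliminating $v$. In our problem this elimination leaves the unknown source $v(x,0)e^{-\beta t}$. The closest methods concern the Benjamin–Bona–Mahony equation. Zhang and Zuazua [10] use spectral analysis on an interval. Rosier and Zhang [11] combine analyticity in time with long-time behaviour on the torus, and that idea is borrowed below; see also [12].

This paper finds the exact threshold for the linear model, extends the criterion to non homogeneous fibres, and proves a non linear uniqueness theorem which allows outgoing pulses. To my knowledge these results are new.

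## 2. Statement of the problem and results

After rescaling $x$ one may take $\varepsilon=1$ and write

$$u_t-u_{xx}+ku+v=\varphi(u),\qquad v_t+\beta v-bu=0\qquad(x\in\mathbb R,\ t>0). \tag{2.1}$$

The cubic gives $k=a$ and $\varphi=u^2(1+a-u)$. McKean's kinetics gives $k=1$ and $\varphi=\eta(u-a)$. The *linear case* is $\varphi=0$. Solutions are real, their initial data are $(u_0,v_0)$, and $k$ is a positive constant unless otherwise stated.

A solution is called **silent** if it is not identically zero and $u=v=0$ for all $x<0$, $t\ge0$.

The linear part of (2.1) is a bounded perturbation of $\operatorname{diag}(\partial_x^2,0)$. It therefore generates an analytic semigroup on $L^2\times L^2$, and also on the space $X$ of pairs of bounded uniformly continuous functions. When $\varphi$ is a polynomial, mild solutions in $X$ are analytic in $t>0$ as well [13, Corollary 3.4.6].

These facts give a *splitting property*. Suppose that two such solutions have the same $u$ on a rectangle. By the first equation they have the same $v$ there, and by analyticity they agree on a whole strip $x_1<x<x_2$, $t\ge0$. Their difference solves a linear system, and its parts on the two sides of the strip solve that system separately. Thus silent solutions, translated or reflected, are the only obstruction to unique continuation.

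Put

$$\kappa=\sqrt{\max(k-\beta+2\sqrt b,\,0)},\qquad I=[\beta-2\sqrt b,\ \beta+2\sqrt b].$$

The damped waves of [4] are those whose wave number $w$ has $k+w^2$ in the interior of $I$.

**Theorem 2.1.** *Let $\varphi=0$ and $\mu\ge0$. A continuous silent solution, in the sense of distributions, with $|u|+|v|\le C_Te^{\mu x}$ on every strip $0\le t\le T$ exists if and only if $\mu\ge\kappa$. Bounded silent solutions exist if and only if*

$$\beta\ge k+2\sqrt b. \tag{2.2}$$

When $k=1$, small multiples of the bounded ones stay below the threshold $a$, so they are exact solutions of McKean's model.

Now let $k=k(x)$ be real, bounded and measurable. Let $\rho$ be the Weyl spectral measure of $A=-\partial_x^2+k(x)$ on $L^2(0,\infty)$, with the Neumann condition at $0$. Denote by $\rho'$ the density of its absolutely continuous part, and put $\log^-=\max(-\log,0)$.

**Theorem 2.2.** *Let $\varphi=0$, and consider solutions in $C([0,\infty);L^2\times L^2)$.*

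*(i) If a silent solution exists, then $\int_I\log^-\rho'\,d\lambda<\infty$.*

*(ii) Infinitely many linearly independent silent solutions exist if*

$$\int_J\frac{\log^-\rho'(\lambda)}{\sqrt{(\lambda-j_-)(j_+-\lambda)}}\,d\lambda<\infty \tag{2.3}$$

*for some compact interval $J=[j_-,j_+]\supseteq I$. This holds whenever $\log^-\rho'$ is integrable on a neighbourhood of $I$.*

The theorem decides the question unless an end point of $I$ is an end point of a maximal open interval of local integrability of $\log^-\rho'$. Periodic, decaying and random leakages are treated in Section 4.

Finally, for constant $k$ with $\kappa>0$, put

$$c_*=\sup_{0<p\le\sqrt b}\frac{\beta-p}{\sqrt{p+b/p+k-\beta}},\qquad\text{so that}\quad 0<c_*\le\frac\beta\kappa. \tag{2.4}$$

**Theorem 2.3.** *Let $\varphi$ be a polynomial with $\varphi(0)=\varphi'(0)=0$, and let $\beta<k+2\sqrt b$. Let $(u_j,v_j)\in C([0,\infty);X)$, $j=1,2$, be bounded solutions of (2.1) such that, for some $c>c_*$,*

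$$\lim_{t\to\infty}\ \sup_{|x|\le ct}|u_j(x,t)|=0. \tag{2.5}$$

*If $u_1=u_2$ on a non empty open subset of $\mathbb R\times(0,\infty)$, then the two solutions coincide.*

No smallness is required, and for the cubic, boundedness follows from invariant rectangles [14]. Condition (2.5) holds for solutions that tend uniformly to rest. It also holds for those that approach, uniformly in $x$, a finite sum of pulses faster than $c_*$. For slow recovery, that is $\beta=O(b)$ with $b\to0$, one has $c_*=O(b)$, whereas the fast pulses have speed of order one [15].

## 3. Travelling waves and silent solutions

**Proof of Theorem 2.1: existence.** The construction is a closed-contour version of the classical one in [5]. Put $\sigma^2=p+b/p+k-\beta$. For $n=0,1,\dots$ and $x\ge0$, let

$$Y_n=(u^{(n)},v^{(n)})=\frac1{2\pi i}\oint_{|p|=\sqrt b}(p,\,b)\,p^n\,e^{(p-\beta)t}\cosh(\sigma x)\,dp. \tag{3.1}$$

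For each $p$ the integrand solves the linear system. The integral is real by symmetry under conjugation.

The function $\sigma^{2j}$ has a pole of order $j$ at $p=0$, with leading coefficient $b^j$. Expanding $\cosh(\sigma x)$ gives, locally uniformly in $t$,

$$u^{(n)}=\frac{b^{n+2}e^{-\beta t}}{(2n+4)!}\,x^{2n+4}(1+O(x^2)),\qquad v^{(n)}=\frac{b^{n+2}e^{-\beta t}}{(2n+2)!}\,x^{2n+2}(1+O(x^2)). \tag{3.2}$$

So the extensions of the $Y_n$ by zero are linearly independent classical silent solutions. On the contour, $\sigma^2$ is real and at most $k-\beta+2\sqrt b$. Hence

$$|Y_n|\le C_ne^{\kappa x+(\sqrt b-\beta)t}.$$

Under (2.2) they are therefore bounded, and they decay uniformly as $t\to\infty$.

In that case, with $p=\sqrt b\,e^{i\theta}$, the integrand is a constant vector times

$$e^{-(k+\beta+w^2)t/2}\,e^{i\alpha t}\cos wx,\qquad w^2=\beta-k-2\sqrt b\cos\theta,\quad\alpha=\sqrt b\sin\theta.$$

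These are exactly the damped travelling waves of [4].

**The transform in $x$.** Let $Y=(u,v)$ vanish for $x<0$ and solve the linear system, with a source $h$ in the first equation. Its transform $\tilde Y(\zeta,t)=\int_0^\infty e^{-\zeta x}Y\,dx$ satisfies

$$\tilde Y_t=M(\zeta)\tilde Y+(\tilde h,0),\qquad M(\zeta)=\begin{pmatrix}\zeta^2-k&-1\\ b&-\beta\end{pmatrix}.$$

The eigenvalues of $M$ are $s=p-\beta$, where $(\zeta,p)$ lies on the curve

$$\Gamma:\quad p^2-(\zeta^2-k+\beta)p+b=0. \tag{3.3}$$

A left eigenvector is $(p,-1)$. Thus $y=p\tilde u-\tilde v$ satisfies

$$y_t=sy+p\tilde h. \tag{3.4}$$

For large $|\zeta|$ the two roots are holomorphic, and they have the form

$$p=\zeta^2+O(1),\qquad p=b\zeta^{-2}+O(\zeta^{-4}). \tag{3.5}$$

Let $\Delta(\zeta)=(\zeta^2-k+\beta)^2-4b$. The eigenprojections of $M$ have norm at most $C(1+|\zeta|^2)|\Delta|^{-1/2}$. They are therefore bounded on every closed set free of zeros of $\Delta$.

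**Proof of Theorem 2.1: non existence.** Let $0\le\mu<\kappa$ and $h=0$, and take the first root in (3.5). Then $\zeta^{-2}y(\zeta,0)$ is bounded and holomorphic in a right half-plane. By (3.4),

$$y(\zeta,0)=e^{-s}y(\zeta,1)=O(e^{-\zeta^2/2})\qquad(\zeta\to+\infty).$$

The Phragmén–Lindelöf principle gives $y(\zeta,0)\equiv0$, that is, $\tilde v_0=p\tilde u_0$.

Suppose $u_0\neq0$. Then $P=\tilde v_0/\tilde u_0$ is meromorphic in $\operatorname{Re}\zeta>\mu$, and (3.3) yields

$$(2P-\zeta^2+k-\beta)^2=\Delta(\zeta)=(\zeta^2-\kappa^2)(\zeta^2-\kappa^2+4\sqrt b).$$

This is impossible, because the right side has a simple zero at $\zeta=\kappa$. Hence $u_0=v_0=0$ and $\tilde Y\equiv0$. ∎

## 4. Non homogeneous fibres

By Weyl theory [16, Chapter 9] there is a unitary map $U:L^2(0,\infty)\to L^2(\rho)$ which preserves real functions and turns $A$ into multiplication by $\lambda$. For the Neumann condition one has $\int(1+|\lambda|)^{-1}d\rho<\infty$, and $g(0)=\int Ug\,d\rho$ for $g\in D(A)$. The facts used below on boundary values and outer functions can be found in [17].

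**Proof of Theorem 2.2.** For $t>0$ one has $u(\cdot,t)\in H^2$. So the silent solutions are exactly the extensions by zero of the non trivial solutions of

$$u_t+Au+v=0,\qquad v_t+\beta v-bu=0\qquad(x>0)$$

which also satisfy $u(0,t)=0$ for $t>0$. Put

$$f_1=Uu_0,\qquad f_2=Uv_0,\qquad F_j(z)=\int\frac{f_j(\lambda)\,d\rho(\lambda)}{\lambda-z}.$$

Since $\|u(t)\|_{H^1}\le Ct^{-1/2}e^{Ct}$, the Laplace transform in $t$ converges in $H^1$ for large $s$. With $p=s+\beta$ and $z=\beta-p-b/p$, it is

$$\hat u=(A-z)^{-1}(u_0-v_0/p),\qquad\text{whence}\qquad\hat u(0,s)=F_1(z)-F_2(z)/p.$$

Here $1/p=m(z)$, where $m$ is the root of $bm^2-(\beta-z)m+1=0$ with $|m|<b^{-1/2}$. This function is holomorphic off $I$. Its boundary values from above are

$$m^+(\lambda)=b^{-1/2}e^{i\theta},\qquad\lambda=\beta-2\sqrt b\cos\theta,\quad0<\theta<\pi.$$

By analytic continuation, non zero data generate a silent solution if and only if

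$$F_1=mF_2\quad\text{in }\mathbb C\setminus\mathbb R. \tag{4.1}$$

*(i)* Assume (4.1). If $F_2\equiv0$, then $F_1\equiv0$ and the data vanish. So $F_2\not\equiv0$. Being a difference of Herglotz functions, $F_2$ is of Nevanlinna class in the upper half-plane, and therefore $\log|F_2^+|\in L^1(I)$.

Fatou's theorem gives $\operatorname{Im}F_j^+=\pi f_j\rho'$ almost everywhere. Taking imaginary parts in (4.1), one finds almost everywhere on $I$

$$\sin\theta\;F_2^+=\sqrt b\,\operatorname{Im}F_1^+-e^{-i\theta}\operatorname{Im}F_2^+=\pi\big(\sqrt b\,f_1-e^{-i\theta}f_2\big)\rho'.$$

Consequently $\sin^2\theta\,|F_2^+|^2\le W\rho'$, where $W=2\pi^2(bf_1^2+f_2^2)\rho'$ is integrable. Hence

$$\log^-\rho'\le2\log^-\!\big(|F_2^+|\sin\theta\big)+\log^+W\in L^1(I).$$

*(ii)* Let $\psi$ be a conformal map of the complement of $J$ in the Riemann sphere onto the unit disc, with $\psi(\infty)=0$ and $\psi(\bar z)=\overline{\psi(z)}$. Arc length on the circle corresponds to the weight in (2.3).

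So there is a bounded outer function $D$, real on $(-1,1)$, whose modulus is $\min(1,\rho'(\lambda))$ at both boundary points corresponding to $\lambda$. This is Szegő's classical construction. For $n\ge1$, put

$$F_2=\psi^nD(\psi),\qquad F_1=mF_2.$$

Both functions are bounded and holomorphic off $J$, vanish at infinity, and commute with conjugation. Cauchy's formula gives

$$F_j(z)=\frac1\pi\int_J\frac{\operatorname{Im}F_j^+(\lambda)}{\lambda-z}\,d\lambda.$$

Choose a Lebesgue null set $Z$ carrying the singular part of $\rho$. Define $f_j=\operatorname{Im}F_j^+/(\pi\rho')$ on $J\setminus Z$, and $f_j=0$ elsewhere. Since $|F_j^+|\le C\rho'$, these functions are bounded and belong to $L^2(\rho)$. The data $U^{-1}f_1$, $U^{-1}f_2$ satisfy (4.1), and different values of $n$ give linearly independent data.

Lastly, the convolution of an integrable function with $|\lambda|^{-1/2}$ is finite almost everywhere. So if $\log^-\rho'$ is integrable near $I$, then (2.3) holds for almost every choice of $j_\pm$ just outside $I$. ∎

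**Corollary 4.1.** *For square integrable solutions of the linear system with bounded $k$, the following hold.*

*(a) If $k$ is periodic, silent solutions exist if and only if $I$ is contained in the spectrum of $-\partial_x^2+k$ on the line. For constant $k$ this is condition (2.2).*

*(b) If $k-k_\infty\in L^2(0,\infty)$ for a constant $k_\infty$, they exist when $\beta>k_\infty+2\sqrt b$. They do not exist when $\beta<k_\infty+2\sqrt b$.*

*(c) There is a function $k$ with $k-k_\infty\in L^q$ for every $q>2$ for which none exist, whatever $b$ and $\beta$ are.*

*(d) Let $k$ be constant on each interval $(n,n+1)$, with independent values drawn from a common bounded, non degenerate law. Then almost surely none exist, whatever $b$ and $\beta$ are.*

**Proof.** (a) Floquet theory gives $\rho'=0$ off the spectrum, and $\rho'=\sqrt{4-d^2}/(2\pi|e|)$ on it. Here $d$ is the trace and $e$ an off-diagonal entry of the monodromy matrix, and both are non constant entire functions of $\lambda$. Thus $\log\rho'$ has only logarithmic singularities on the spectrum. Apply Theorem 2.2 with $J=I$.

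(b) Killip and Simon [18, Theorem 1.2] prove that the Dirichlet spectral measure is discrete below $k_\infty$. They also prove that $R(E)=\pi\rho_D'(k_\infty+E)/\sqrt E$ satisfies

$$\int_0^\infty\log\Big(\frac R4+\frac12+\frac1{4R}\Big)\sqrt E\,dE<\infty.$$

So $\log\rho_D'$ is locally integrable on $(k_\infty,\infty)$. If $m_D$ is the Dirichlet Weyl function, then $\rho'=\rho_D'/|m_D^+|^2$, and $\log|m_D^+|$ is locally integrable. Theorem 2.2 gives both assertions.

(c) Take $k=k_\infty+\sum_na_n\chi(x-x_n)$, where $\chi\ge0$ is a non zero bump function. Kiselev, Last and Simon [19, Theorem 1.6] show that the spectrum above $k_\infty$ is purely singular if $a_n\to0$, $\sum a_n^2=\infty$ and $x_n/x_{n+1}\to0$. With $a_n=n^{-1/2}$ one obtains the required integrability, and $\rho'=0$ almost everywhere.

(d) The operator on the line almost surely has pure point spectrum [20]. Inserting a Neumann condition at $0$ is a finite rank change of the resolvent. So again $\rho'=0$ almost everywhere. ∎

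**Corollary 4.2.** *Let $k$ be constant and $\varphi=0$. Let a square integrable current act in the first equation, on a fixed bounded open interval, for $0<t<T$. The states reachable at time $T$ are dense in $L^2(\mathbb R)\times L^2(\mathbb R)$ if and only if $\beta<k+2\sqrt b$.*

**Proof.** By duality, density fails exactly when a non zero orbit $(g_1,g_2)$ of the adjoint semigroup has $g_1=0$ on the control rectangle. The pair $(g_1,-bg_2)$ solves the linear system (2.1). The splitting property and Corollary 4.1(a) conclude the proof. ∎

## 5. A priori estimates and the non linear case

Throughout this section $k>0$ is constant, $\kappa>0$ and $c>c_*$.

**Lemma 5.1.** *Under the hypotheses of Theorem 2.3, there is $\nu>0$ such that $|u_j(x,t)|\le Ce^{\nu(|x|-ct)}$.*

**Proof.** The linear semigroup is convolution with a matrix of measures $E_t$. Its perturbation series about the heat semigroup gives $\int e^{|x|}d|E_t|\le Ce^{Ct}$.

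The spectrum of its generator in $X$ is contained in the set formed by $-\beta$ and the roots of $(s+\lambda)(s+\beta)+b=0$ with $\lambda\ge k$. All these points have $\operatorname{Re}s\le-\min(k,\beta)$. The semigroup is analytic, so $\int d|E_t|\le Ce^{-\gamma t}$ for some $\gamma>0$. By Hölder's inequality, for small $\nu>0$,

$$e^{\nu ct}\int e^{\nu|x|}\,d|E_t|\le Ce^{-\gamma t/2}.$$

Put $\omega=e^{\nu(|x|-ct)}$. By (2.5) and boundedness, for each $\delta>0$ one has $|\varphi(u_j)|\le\delta|u_j|+C_\delta\,\omega$ everywhere. Let $Q$ be the supremum of $|u_j|/\omega$ over $\mathbb R\times[0,T]$, which is finite. Duhamel's formula gives $Q\le C+C(\delta Q+C_\delta)$, with $C$ independent of $T$ and $\delta$. It suffices to choose $\delta$ small. ∎

**Theorem 5.2.** *Let $Y=(u,v)$ be a bounded continuous solution, for $t\ge0$, of*

$$u_t-u_{xx}+ku+v=V(x,t)u,\qquad v_t+\beta v-bu=0, \tag{5.1}$$

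*which vanishes for $x<0$. Suppose that $|V|\le C\min(1,e^{\nu(x-ct)})$ for $x\ge0$, with $\nu>0$. Then there is $T$ such that $Y=0$ for $x<\frac c2(t-T)$.*

**Proof.** Put $h=Vu$ and $\|g\|_\mu=\|e^{-\mu x}g\|_{L^2(0,\infty)}$. For $\mu>0$ define the decay rate

$$L(\mu)=\sup\big\{l:\ \sup_{t\ge0}e^{lt}\|Y(t)\|_\mu<\infty\big\}.$$

The function $L$ is non negative and non decreasing, and it is concave by Hölder's inequality. So it is either identically infinite, or finite and continuous. Steps 1 to 3 will show that

$$L(\mu)\ge c\mu\qquad\text{for all }\mu>0. \tag{5.2}$$

The notation is that of (3.3) and (3.4). Since $|\tilde Y(\zeta,t)|\le C\|Y(t)\|_{\mu'}$ for $0<\mu'<\operatorname{Re}\zeta$, one has

$$\lim_{t\to\infty}e^{-st}y=0\quad\text{at the points of }\Gamma\text{ where }\operatorname{Re}\zeta>0\text{ and }H:=\operatorname{Re}s+L(\operatorname{Re}\zeta)>0. \tag{5.3}$$

*Step 1: an estimate of Lyapunov–Perron type.* Suppose that the line $\operatorname{Re}\zeta=\mu$ contains no zero of $\Delta$. Suppose also that $e^{-st}y\to0$ at all points of $\Gamma$ over this line with $\operatorname{Re}s>-r$. Then, for every $T\ge0$,

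$$\sup_{t\ge T}e^{r(t-T)}\|Y(t)\|_\mu\le C_0\Big(\|Y(T)\|_\mu+\int_T^\infty e^{r(\tau-T)}\|h(\tau)\|_\mu\,d\tau\Big). \tag{5.4}$$

To see this, split $\tilde Y$ into its two eigencomponents. If $\operatorname{Re}s\le-r$, integrate the equation for that component forward from $T$. Otherwise integrate it backward from $+\infty$, where the boundary term vanishes by hypothesis.

In both cases $|e^{s(t-\tau)}|\le e^{-r(t-\tau)}$ on the range of integration. Minkowski's inequality and Plancherel's theorem give (5.4). The constant $C_0$ depends only on the norms of the eigenprojections, so it can be taken independent of $\mu$ for large $\mu$.

*Step 2: existence of a critical point.* In Steps 2 and 3, $L$ may be assumed finite. Fix a point $\mu$ at which $L$ is differentiable and $L'(\mu)<c$, and which is not the real part of a zero of $\Delta$. Put $l=L(\mu)$. The claim is that some point of $\Gamma$ satisfies

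$$\operatorname{Re}\zeta=\mu,\qquad\operatorname{Re}s=-l,\qquad2\zeta=L'(\mu)\Big(\frac b{p^2}-1\Big). \tag{5.5}$$

For small $\theta>0$ one has $L(\mu-\theta)+c\theta>l$ and $|V|\le Ce^{\theta(x-ct)}$. By continuity of $L$, there is $\delta\in(0,\mu-\theta)$ with

$$\|h(t)\|_{\mu-\delta}\le Ce^{-c\theta t}\|Y(t)\|_{\mu-\theta-\delta}\le Ce^{-(l+\delta)t}. \tag{5.6}$$

Hence the function

$$N=\lim_{t\to\infty}e^{-st}y=y|_{t=0}+p\int_0^\infty e^{-st}\,\tilde h(\zeta,t)\,dt$$

is holomorphic on the part of $\Gamma$ where $\operatorname{Re}\zeta>\mu-\delta$ and $\operatorname{Re}s>-l-\delta$. There $p$ is a local coordinate, and $d\zeta/dp=(1-b/p^2)/(2\zeta)$. By (5.3), $N$ vanishes on the open set where $H>0$.

Assume that the claim is false. At a point of $\Gamma$ with $\operatorname{Re}\zeta=\mu$ and $\operatorname{Re}s=-l$ one then has $H=0$ and

$$dH=\operatorname{Re}\Big[\Big(1+L'(\mu)\frac{d\zeta}{dp}\Big)dp\Big]\ne0.$$

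So $H$ takes positive values arbitrarily close to that point. By the identity theorem, $N$ vanishes in a neighbourhood of every such point.

It follows that, for some $r\in(l,l+\delta)$, $N$ vanishes at all points with $\operatorname{Re}\zeta=\mu$ and $\operatorname{Re}s>-r$. Indeed, otherwise there would be points $(\zeta_n,p_n)$ with $N\neq0$, $\operatorname{Re}\zeta_n=\mu$ and $\operatorname{Re}s_n\to-l$. By the preceding paragraph they have no finite accumulation point, so $|\zeta_n|\to\infty$.

Since $\operatorname{Re}\zeta_n^2\to-\infty$, these points eventually lie on the second branch in (3.5), and therefore $l=\beta$. For large $R$, the part of this branch over the connected set $\{\operatorname{Re}\zeta>\mu-\delta,\ |\zeta|>R\}$ lies in the domain of $N$. For large real $\zeta$ one has $H\ge p>0$ on it. Hence $N$ vanishes on all of this part, which contradicts $N(\zeta_n,p_n)\neq0$.

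With this value of $r$, (5.4) and (5.6) give $L(\mu)\ge r>l$. This is absurd, and (5.5) is proved.

*Step 3: location of the critical point.* Put $q=\sqrt b/p$. Since $\operatorname{Re}\zeta>0$, (5.5) forces $L'(\mu)>0$ and $\operatorname{Re}q^2>1$. Moreover

$$\zeta^2=\kappa^2+\sqrt b\,\frac{(q-1)^2}q,\qquad2\zeta=L'(\mu)(q-1)(q+1). \tag{5.7}$$

Suppose that $q$ is not real. By conjugation one may take $\operatorname{Im}q>0$. As $|q|>1$, the first identity gives $\operatorname{Im}\zeta^2>0$, and so $\operatorname{Im}\zeta>0$. The second then gives $\operatorname{Im}q^2>0$, and so $\operatorname{Re}q>1$.

Thus $\vartheta=\arg(q-1)$ satisfies $0<\arg q<\vartheta<\pi/2$. The first identity in (5.7) yields $2\arg\zeta\le2\vartheta-\arg q<2\vartheta$. The second yields $\arg\zeta=\vartheta+\arg(q+1)>\vartheta$. These are incompatible.

Therefore $p$ is real, $0<|p|<\sqrt b$ and $\zeta=\mu$.

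On the branch $-\sqrt b<p<0$, the quantity $|p|$ increases with $\mu$, so $2\mu/(b/p^2-1)$ is strictly increasing. Since $L'$ is non increasing, this branch can occur in (5.5) for at most one value of $\mu$.

So, for all but countably many $\mu$ with $L'(\mu)<c$, one has $0<p<\sqrt b$. By (2.4),

$$\mu=\sqrt{p+b/p+k-\beta}>\kappa,\qquad L(\mu)=\beta-p\le c_*\mu. \tag{5.8}$$

Suppose that the set $\{L'<c\}$ is not empty, and let $\mu_0$ be its infimum. By concavity, (5.8) holds for almost every $\mu>\mu_0$. Hence $\mu_0\ge\kappa>0$ and $L(\mu_0)\le c_*\mu_0$.

But $L\ge0$, and $L'\ge c$ almost everywhere on $(0,\mu_0)$, so that $L(\mu_0)\ge c\mu_0$. This contradicts $c>c_*$. Thus $L'\ge c$ almost everywhere, and (5.2) follows.

*Step 4: vanishing in a cone.* Put $c'=c/2$ and $r=c'\mu$, with $\mu\ge\nu+1$ large. By (5.2) and (5.3), estimate (5.4) applies, and its left side $S$ is finite.

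In the region $0\le x\le c't$ one has $|V|\le Ce^{-\nu c't}$. In the region $x>c't$, the boundedness of $u$ gives

$$e^{r(t-T)-\mu x}|h|\le Ce^{-(\mu-\nu)(x-c't)}e^{-\nu c't}.$$

Therefore

$$S\le C+Ce^{-\nu c'T}(S+1),$$

with $C$ independent of $\mu$ and $T$. Fix $T$ so large that $Ce^{-\nu c'T}\le\frac12$. Then

$$\int_0^\infty e^{2\mu(c'(t-T)-x)}|Y(x,t)|^2\,dx\le C\qquad(t\ge T),$$

uniformly in $\mu$. Letting $\mu\to\infty$ completes the proof. ∎

**Proof of Theorem 2.3.** By the splitting property, the two solutions agree on a vertical strip. After a translation, which preserves the bound of Lemma 5.1, the strip contains $x=0$.

The difference of the solutions, multiplied by the indicator of $x>0$, solves (5.1) with

$$V=\int_0^1\varphi'\big(u_2+\theta(u_1-u_2)\big)\,d\theta.$$

Since $|V|\le C(|u_1|+|u_2|)$, Lemma 5.1 shows that Theorem 5.2 applies. Hence, at each fixed $x>0$, the difference vanishes for all large $t$. By analyticity in time it vanishes for all $t$. The same argument after reflection treats $x<0$. ∎

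**Remark 1.** For linear systems such as (5.1), information at large times is indispensable. Fix $T$. By (3.2), $u^{(0)}>0$ for small $x>0$ and $0\le t\le T$. Let $0\le\chi\le1$ be a cutoff of small support, equal to $1$ near $0$. On $0<x<1$ put

$$Y=\chi(x)Y_0(x,t)+\chi(1-x)Y_0(1-x,t)+\big(1-\chi(x)-\chi(1-x)\big)(\beta,b),$$

and put $Y=0$ elsewhere. The second equation of (5.1) holds, and $u>0$ for $0<x<1$. The first holds with $V=(u_t-u_{xx}+ku+v)/u$, which is smooth and vanishes near $x=0$ and $x=1$. So, for any values of the parameters, a smooth potential can confine a solution to a bounded interval during any prescribed finite time.

**Remark 2.** The condition $\beta<k+2\sqrt b$ in Theorem 2.3 cannot be relaxed for the whole class of kinetics considered, as (3.1) shows when $\varphi=0$. Whether the cubic itself has bounded silent solutions under (2.2) is not decided here. Nor is it decided whether (2.5) can be removed.
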